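# Two sharp thresholds in the optimal control of circuits with one diode

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider minimum-energy control, on a fixed horizon and with a convex terminal cost, of a linear network that is driven through a diode with resistances $R_1\ne R_2$. The network has a strictly proper impedance and is passive up to a negative conductance $-g$ across its port. We show that the normal minimum principle, with the Hamiltonian minimized over both branches of the diode, guarantees global optimality for all such networks if and only if $g\le 1/(R_1+R_2)$. For quadratic terminal costs we also classify the complexity of the optimal value, with the magnitude of the data counted in the input size. Up to this threshold the value can be computed within $\delta$ in time polynomial in the size and in $1/\delta$. Strictly between $1/(R_1+R_2)$ and $1/\max(R_1,R_2)$ it can be approximated within a constant factor but, unless P = NP, not within every factor larger than one. From $1/\max(R_1,R_2)$ on, no constant factor is possible unless P = NP.

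**Keywords:** nonsmooth optimal control, switching function of order zero, sufficient conditions, passivity, hardness of approximation.

## 1. Introduction

This paper deals with optimal control problems (OCP) whose state equation changes its form when a control-dependent switching function changes sign. The standard example, analysed in Clarke (1983), is a voltage source that charges a capacitor through a diode. The diode has resistance $R_1$ in one direction and $R_2$ in the other.

Oberle and Rosendahl (2008) derived necessary conditions for such problems, allowing for singular state subarcs, on which the switching function vanishes. Once a switching structure is chosen, their conditions form a multipoint boundary value problem. They solved it for Clarke's circuit, their Problem (D1), and for a variant with a coil. We ask how far this approach can be carried when the capacitor is replaced by a linear network. When do the necessary conditions give a global minimum, and when can any efficient method find the minimal value?

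Several earlier results are related to these questions. Sufficient conditions for nonsmooth OCPs are the subject of Rosendahl (2008). Vieira, Brogliato and Prieur (2020) study first-order conditions for linear complementarity systems with quadratic cost. Controllability of bimodal systems is characterized by Çamlıbel, Heemels and Schumacher (2004). For piecewise linear systems in discrete time, NP-hardness results are due to Blondel and Tsitsiklis (1999) and to Bazille et al. (2016). We know of no earlier result that separates the tractable from the intractable networks in Clarke's problem. For the single capacitor we claim nothing new.

We measure the activity of a network by the conductance $g$ that must be put across its port to make it passive. For $R_1\neq R_2$ the critical values are

$$g_1=\frac1{R_1+R_2},\qquad g_2=\frac1{\max(R_1,R_2)}.$$

| Activity | Is every extremal optimal? | Approximation of the optimal value in polynomial time |
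|---|---|---|
| $g\le g_1$ | yes | to any accuracy |
| $g_1<g<g_2$ | no | within a constant factor, the best being $1+\Theta(g-g_1)$ as $g\downarrow g_1$ |
| $g\ge g_2$ | no | within no constant factor |

Each row refers to the class of all networks with the given bound on the activity. Extremals are defined in (8) below. The last column concerns quadratic terminal costs and counts the magnitude of the data in the input size. Its negative statements assume P ≠ NP.

The positive results rest on an identity which shows that the relaxed problem is convex for $g\le g_1$. We combine it with the dissipation inequality of Willems (1972) and a sufficiency argument of the type of Mangasarian (1966). The lower bounds use two known sources of hardness. One is norm maximization over polytopes, see Bodlaender et al. (1990). The other is the search for sparse solutions of linear equations, see Arora et al. (1997) and Ge, Jiang and Ye (2011). The task here is to produce them with a single diode and the least possible activity.

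Section 2 treats the convex case, and Section 3 shows that sufficiency ends at $g_1$. Section 4 gives the approximation method. Sections 5 and 6 construct the circuits that yield the two lower bounds.

## 2. Circuits with one diode, convex case

Put $\alpha=1/R_1$ and $\beta=1/R_2$. The substitution $(x,u)\mapsto(-x,-u)$ exchanges these numbers, so we assume $\alpha>\beta>0$ throughout. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the $L^2$ norm, and $s^+=\max(s,0)$.

**Problem (D)** Minimize

$$I=\tfrac12\|u\|^2+\Phi(x(T))\tag{1}$$

over $u\in L^2[0,T]$, subject to

$$x'=Ax+b\,\varphi(u-b^{\mathrm T}x),\qquad x(0)=x_0,\qquad \varphi(e)=\max(\alpha e,\beta e).\tag{2}$$

Here $x\in\mathbb R^n$, $b\ne0$, and $\Phi:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is convex, so that affine terminal conditions are included. We denote the infimum by $V$.

The port voltage is $v=b^{\mathrm T}x$ and the current is $i=\varphi(u-v)$. The switching function $S=v-u$ has order zero. Problem (D1) is the case $n=1$, $A=0$, $b=1$, with a fixed terminal state.

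**Activity Condition $(A_g)$** For all $x\in\mathbb R^n$ we have $x^{\mathrm T}Ax\le g\,(b^{\mathrm T}x)^2$.

Equivalently, every solution of $x'=Ax+bi$ satisfies

$$\big(\tfrac12|x|^2\big)'\le iv+gv^2.\tag{3}$$

By linearity, so does the difference of two solutions. Passive networks correspond to $g=0$. We abbreviate

$$\gamma=\frac{\alpha+\beta}2,\qquad \theta=\frac{\alpha-\beta}{\alpha+\beta},\qquad g_1=\frac{\alpha\beta}{\alpha+\beta},\qquad g_2=\beta .$$

With $\psi=\varphi^{-1}$ we have $u=v+\psi(i)$. Hence the current $i\in L^2$ may be used as the control, and the state equation becomes linear. Define the convex function

$$M(i,v)=|\psi(i)|-\theta v=\max(i/\alpha,\,-i/\beta)-\theta v.\tag{4}$$

It is negative exactly in the sector

$$-\beta\theta v<i<\alpha\theta v,\tag{5}$$

and it vanishes on the boundary of this sector.

**Lemma 1** *The running cost satisfies*

$$L(i,v):=\tfrac12\big(v+\psi(i)\big)^2=\tfrac12M(i,v)^2+\gamma^{-1}(iv+g_1v^2).\tag{6}$$

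*Define the relaxed cost by*

$$J(i)=\tfrac12\|M^+\|^2+\gamma^{-1}\int_0^T(iv+g_1v^2)\,dt+\Phi(x(T)).\tag{7}$$

*Then $J\le I$. For every $i\in L^2$ there are currents $i_m$ with $x_m\to x$ uniformly, $x_m(T)=x(T)$ and $I(i_m)\to J(i)$. In particular, $V=\inf J$.*

*Proof.* With $e=\psi(i)$ we have $i=\gamma(e+\theta|e|)$, and $2g_1/\gamma=1-\theta^2$. The right-hand side of (6) is therefore

$$\tfrac12(|e|-\theta v)^2+(e+\theta|e|)v+\tfrac12(1-\theta^2)v^2=\tfrac12(e+v)^2.$$

This also gives $J\le I$.

Put $i_m=i$ where $M\ge0$. Elsewhere, let $i_m$ oscillate between the two ends of (5) in such a way that $i_m\to i$ weakly. Then $x_m\to x$ and $M(i_m,v_m)\to M^+(i,v)$ uniformly, and $\int i_mv_m\to\int iv$.

The errors $x_m(T)-x(T)$ tend to zero and lie in the finite-dimensional range of the linear map from currents to terminal states. They can thus be removed by corrections of $i_m$ that tend to zero in $L^2$. These corrections do not change the limits. ∎

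We call a process $(x,u)$ of finite cost an *extremal* if there is an absolutely continuous $\lambda$ such that, with $p=b^{\mathrm T}\lambda$,

$$\lambda'=-A^{\mathrm T}\lambda-bu,\qquad \lambda(T)\in\partial\Phi(x(T)),\tag{8a}$$

$$u(t)\in\operatorname*{argmin}_{w\in\mathbb R}\big\{\tfrac12w^2+p(t)\,\varphi(w-v(t))\big\}\quad\text{a.e.}\tag{8b}$$

This is the classical minimum principle in normal form, with $i$ as the control.

An extremal with finitely many subarcs satisfies the order-zero conditions of Oberle and Rosendahl (2008). On regular subarcs, (8b) gives $u=-\alpha p$ or $u=-\beta p$. On singular state subarcs their multiplier is $u+\alpha p$. The minimized Hamiltonian is continuous at the junctions. In addition to their conditions, (8b) compares the two branches at every time.

**Theorem 1** *If $(A_g)$ holds with $g\le g_1$, then every extremal is globally optimal. If $g<g_1$, it is the only optimal process.*

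*Proof.* Put $\sigma=v+\gamma p$. By (6) and (8b), $i(t)$ minimizes the function $\iota\mapsto\frac12M(\iota,v)^2+\sigma\iota/\gamma$. It cannot lie in the interval (5), because one of the ends would give a smaller value. Thus $M\ge0$.

For the same reason, $i(t)$ also minimizes the convex function $\frac12M^+(\iota,v)^2+\sigma\iota/\gamma$. Hence $-\sigma/\gamma=M\xi$ for some subgradient $\xi$ of $|\psi|$ at $i(t)$.

Mark a second process by a tilde and denote the differences by $\Delta$. Then

$$\tfrac12\tilde M^2-\tfrac12M^2\ge M(\tilde M-M)\ge-\gamma^{-1}\sigma\,\Delta i-\theta M\,\Delta v.$$

Differentiating (6) with respect to $v$ gives $u=-\theta M+\gamma^{-1}(i+2g_1v)$. Therefore

$$L(\tilde i,\tilde v)-L(i,v)\ge-p\,\Delta i+u\,\Delta v+\gamma^{-1}\big(\Delta i\,\Delta v+g_1(\Delta v)^2\big).$$

By (8a), the first two terms on the right add up to $-(\lambda^{\mathrm T}\Delta x)'$. We integrate, use the terminal condition in (8a), and apply (3) to the difference of the processes. The result is

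$$\tilde I-I\ge\gamma^{-1}(g_1-g)\|\Delta v\|^2\ge0.$$

If $\Delta v=0$, then (3) gives $\Delta x=0$, and so $\Delta i=0$. This proves uniqueness for $g<g_1$. ∎

The relaxation in Lemma 1 is needed even for passive networks. Take $\alpha=4$, $\beta=2$ and $T=2$, as in Problem (D1), and put a coil in parallel with the capacitor:

$$x_1'=-x_2+\varphi(u-x_1),\quad x_2'=x_1,\qquad x(0)=(1,-\tfrac23),\quad x(2)=(1,\tfrac43).$$

Here $\int v=2$, and (6) gives

$$I=\tfrac12\|M\|^2+\tfrac29+\tfrac49\|v\|^2\ge\tfrac{10}9.$$

Equality requires $v\equiv1$ and $M\equiv0$. But $v\equiv1$ forces $i=t-\frac23$, which lies in (5) for $0<t<2$. This current has $J=\frac{10}9$. Thus $V=\frac{10}9$, and no optimal control exists.

## 3. Circuits with one diode, nonconvex case

For $\alpha=\beta$, Problem (D) is convex whatever the value of $g$. For $\alpha\neq\beta$, the bound in Theorem 1 cannot be raised.

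**Theorem 2** *For every $g>g_1$ and $T>0$ there is a Problem (D) with $n=2$ and a fixed terminal state which satisfies $(A_g)$ and has an extremal that is not optimal. This extremal has four switching points and no singular state subarc.*

*Proof.* Replacing $A$, $b$, $x(t)$ by $\tau A$, $\sqrt\tau\,b$, $x(\tau t)/\sqrt\tau$ preserves $(A_g)$. We may therefore choose the horizon freely. Put $\varepsilon=g-g_1$ and $s=(\alpha-\beta)/2$, and consider

$$v'=gv-z+i,\qquad z'=v.$$

Let $\sigma=v+\gamma\lambda_1$ and $\zeta=z+\gamma\lambda_2$. For $\lambda_1<0$, the function in (8b) is the smaller of two quadratics. Comparing their minima gives $u=-k\lambda_1$, with $k=\alpha$ for $\sigma<0$ and $k=\beta$ for $\sigma>0$. Both values satisfy $k^2=2\gamma(k-g_1)$. Using this, we obtain

$$i=s(\theta-\operatorname{sign}\sigma)\,v-k^2\sigma/\gamma,\qquad \sigma'=(2g_1-g-k)\sigma+2\varepsilon v-\zeta,\qquad \zeta'=\sigma.$$

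Let $h>0$ be small, let $T=8h$, and start from

$$v=1,\qquad z=g+\theta s,\qquad \sigma=-\varepsilon sh^2,\qquad \zeta=2\varepsilon.$$

In the variables $t=h\tau$, $v=1+shy$, $\sigma=2\varepsilon sh^2q$, the equations read

$$\dot y=-\operatorname{sign}q+O(h),\qquad \dot q=y+O(h),\qquad y(0)=0,\quad q(0)=-\tfrac12.$$

For $h=0$, $y$ is the triangular wave of amplitude $1$ and period $4$, and $q$ has simple zeros at $\tau=1,3,5,7$. These transversal switchings persist for small $h$, and $\lambda_1=(\sigma-v)/\gamma$ stays negative. We obtain an extremal and prescribe its endpoint as the terminal state. Along it, $|S|=\theta v+k|\sigma|/\gamma>0$. As $h\to0$,

$$y(8)\to0,\qquad\int_0^8y\,d\tau\to0,\qquad\int_0^8y^2\,d\tau\to\tfrac83.$$

For comparison, take $\tilde y=\sin(\pi\tau/4)+c_1\tau+c_2\tau^2$. Choose $c_1,c_2=o(1)$ so that $\tilde y$ has the same final value and the same integral as $y$. The voltage $\tilde v=1+sh\tilde y$ then leads to the same terminal state. Its current is $\tilde i=s(\theta+\dot{\tilde y})+O(h)$. The sector (5) can be written as $|i-s\theta v|<sv$. Since $\pi/4<1$, we have $\tilde M<0$ for small $h$.

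In this network, $\int(iv+g_1v^2)\,dt$ equals $-\varepsilon\|v\|^2$ plus a term that depends only on the endpoints. Hence

$$J(\tilde i)-I(i)\le-\frac\varepsilon\gamma\big(\|\tilde v\|^2-\|v\|^2\big)=-\frac{\varepsilon s^2h^3}\gamma\Big(4-\frac83+o(1)\Big)<0.$$

By Lemma 1, the extremal is not optimal. ∎

## 4. Approximation of the optimal value

From now on, $\alpha$, $\beta$ and $g$ are fixed rational numbers.

**Problem $(D_g)$** Given rational $A,b,x_0,D,d$ satisfying $(A_g)$, determine the value $V$ of Problem (D) with $T=1$ and $\Phi(x)=|Dx-d|^2$.

The *size* of a list of rational data is its bit length plus the largest absolute value of an entry. We call $(D_g)$ *approximable within the factor $r$* if some algorithm, given an instance and $\delta\in(0,1)$, computes a number $\hat V$ with

$$V-\delta\le\hat V\le rV+\delta$$

in time polynomial in the size and in $1/\delta$. With this convention, the lower bounds below cannot come from exponentially large coefficients or exponentially fine accuracy.

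**Theorem 3** *For $g\le g_1$, Problem $(D_g)$ is approximable within the factor $1$. For $g_1<g<g_2$, it is approximable within the factor*

$$r=1+\frac{4\alpha^2(g-g_1)}{(\alpha+\beta)(g_2-g)^2}.$$

*Proof.* Condition $(A_g)$ weakens as $g$ grows, so we may assume $\varepsilon=g-g_1\ge0$. Let $v_0$ be the voltage of the free motion $u=0$.

The difference between any process and the free motion satisfies $\Delta i=k(t)(u-\Delta v)$ with $\beta\le k(t)\le\alpha$. By (3),

$$0\le\alpha\|u\|\,\|\Delta v\|-(\beta-g)\|\Delta v\|^2,\qquad\text{so}\qquad\|v-v_0\|\le\frac{\alpha}{\beta-g}\|u\|.\tag{9}$$

The infimum of $I+\varepsilon\gamma^{-1}\|v-v_0\|^2$ therefore lies between $V$ and $rV$. By Lemma 1, it equals the infimum of $K=J+\varepsilon\gamma^{-1}\|v-v_0\|^2$.

Take $j=i+gv$ as the unknown and put $\tilde A=A-gbb^{\mathrm T}$. Then $x'=\tilde Ax+bj$ and $x^{\mathrm T}\tilde Ax\le0$. Moreover,

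$$K=\tfrac12\|M^+(j-gv,v)\|^2+\Phi(x(1))+\frac1\gamma\Big[\frac{|x(1)|^2-|x_0|^2}2+\int_0^1\big(-x^{\mathrm T}\tilde Ax+\varepsilon v_0^2-2\varepsilon v_0v\big)dt\Big].$$

This expression is convex in $(j,x)$. It remains to discretize it. In the following, $B$ denotes various polynomials in the size.

The vector field $f$ of the free motion is $B$-Lipschitz and satisfies $(f(x)-f(\tilde x))^{\mathrm T}(x-\tilde x)\le0$. Hence the free motion stays in the ball $|x|\le|x_0|$ and has cost at most $B$. Also, an Euler step of length $h$ has Lipschitz constant at most $(1+h^2B^2)^{1/2}$. So Euler's method computes $v_0$ to any inverse polynomial accuracy in polynomial time.

Only controls with $\|u\|\le B$ can improve on the free motion. By (9), it suffices to minimize $K$ over a ball $\|j\|\le B$. On this ball $|x|\le B$ and $\|x'\|\le B$, because $e^{\tilde At}$ is a contraction.

Replace $j$ by its averages $\bar j$ on a grid of mesh $h$. The primitive of $j-\bar j$ is bounded by $B\sqrt h$. Integration by parts shows that $x$ changes by at most $B\sqrt h$. The oscillation of $v$ on a cell is also at most $B\sqrt h$. Freezing $v$ on each cell and applying Jensen's inequality to the first term of $K$, we get

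$$K(\bar j)\le K(j)+B\sqrt h.$$

Thus polynomially many cells suffice. Finally, replace $v_0$ and the affine map $\bar j\mapsto x$ by rational approximations of their grid values. This leaves a convex piecewise quadratic function with rational coefficients on a ball of polynomial dimension and radius. The ellipsoid method minimizes it to the required accuracy in polynomial time, see Grötschel, Lovász and Schrijver (1988). ∎

## 5. A circuit for the maximum cut problem

### 5.1. A lossless auxiliary network

Both lower bounds use a weakly coupled bank of LC resonators in the form of Foster (1924). It draws an almost prescribed current, and its terminal state records prescribed moments of the voltage.

**Lemma 2** *Let $f_0,\dots,f_N$ be step functions on $[0,1]$ with rational data. Let $a_k(v)=a_k^0+\int_0^1f_kv\,dt$ for $k=1,\dots,N$, with rational $a_k^0$, and let $\delta\in(0,1)$ be rational. One can construct a skew-symmetric matrix $\Omega$, vectors $b_L,z_0$ and an affine function $\hat a$ of $z(1)$, all rational, with the following property. For every $v\in L^2$, the system*

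$$z'=\Omega z+b_Lv,\qquad z(0)=z_0,\qquad i_L=b_L^{\mathrm T}z$$

*satisfies $(\frac12|z|^2)'=i_Lv$ and*

$$\|i_L-f_0\|\le\delta(1+\|v\|),\qquad|\hat a-a(v)|\le\delta(1+\|v\|).\tag{10}$$

*The running time and the size of the result are polynomial in the size of the data and in $1/\delta$.*

*Proof.* Let $\Omega$ be the direct sum of the scalar $0$ and the generators of the plane rotations with frequencies $1,\dots,m$. Let $c=(1;1,0;\dots;1,0)$. Both $c^{\mathrm T}e^{\Omega t}p$ and $p^{\mathrm T}e^{\Omega t}c$ are trigonometric polynomials whose coefficients are, up to sign, the entries of $p$.

A step function, extended by zero to $[0,2\pi]$, differs in $L^2$ from its $m$-th Fourier sum by at most its total variation divided by $\sqrt m$. So, for a polynomially large $m$, we can compute rational vectors $p_k$ with

$$\|c^{\mathrm T}e^{\Omega t}p_0-f_0\|\le\delta,\qquad\|p_k^{\mathrm T}e^{\Omega(1-t)}c-f_k\|\le\delta/N\quad(k\ge1).$$

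Put $\eta=\delta/(m+1)$, $b_L=\eta c$ and $z_0=p_0/\eta$. Then $i_L$ differs from $c^{\mathrm T}e^{\Omega t}p_0$ by at most $\eta^2(m+1)\|v\|\le\delta\|v\|$. Further,

$$\eta^{-1}p_k^{\mathrm T}z(1)=\eta^{-2}p_k^{\mathrm T}e^\Omega p_0+\int_0^1p_k^{\mathrm T}e^{\Omega(1-t)}c\;v(t)\,dt.$$

To obtain $\hat a_k$, take the left-hand side, add $a_k^0$, and subtract a rational number within $\delta/N$ of the constant term on the right. ∎

### 5.2. The lower bound above $g_1$

We use the following consequence of Alimonti and Kann (2000) and Arora et al. (1998). There is $\eta_0>0$ such that it is NP-hard to compute the maximum cut $\mathrm{mc}$ of a cubic graph with $\nu$ vertices within an additive error $\eta_0\nu$.

**Theorem 4** *There is $c_*=c_*(\alpha,\beta)>0$ such that, unless P = NP, Problem $(D_g)$ is not approximable within the factor $1+c_*\min(g-g_1,1)$ for any $g>g_1$.*

In the circuit below, a train of current pulses confines the voltage to a box by way of the sector (5). The excess activity then rewards a large norm within this box.

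*Proof.* Let $\Lambda$ be a large integer and let $\varepsilon=\min(g-g_1,\varepsilon_0)$, where $\varepsilon_0$ is rational and small in terms of $\alpha,\beta,\Lambda$. Constants $C$ depend only on $\alpha,\beta,\Lambda$. The constant $C_0$ depends only on $\alpha,\beta$.

*Step 1: the graph.* Take a cubic graph with $\nu$ vertices, orient its edges, and put $N=5\nu$. For $a\in\mathbb R^N$, let $\xi$ consist of the first $\nu$ coordinates. Define

$$(\nabla\xi)_{kl}=\tfrac12(\xi_k-\xi_l)\ \text{ for each edge }kl,\qquad\Pi a=(\xi,\nabla\xi,-\xi,-\nabla\xi),\qquad G=\mathrm{Id}-\Pi.$$

Then $G\Pi=0$, and the operator norm of $G$ is bounded because the graph is cubic. The map $\Pi$ sends the cube $[-1,1]^N$ into itself, and the coordinates of $\Pi a$ sum to zero. By convexity, the maximum of $|\Pi a|^2$ on the cube is $\Gamma=2(\nu+\mathrm{mc})$. Hence

$$\Big|\sum_ka_k\Big|\le\sqrt N\,|Ga|\ \text{ on }\mathbb R^N,\qquad|a|^2\le\Gamma+2\sqrt N\,|Ga|\ \text{ on }[-1,1]^N.\tag{11}$$

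*Step 2: the circuit.* Put $c_\alpha=\alpha^2/(\alpha+\beta)$ and $c_\beta=\beta^2/(\alpha+\beta)$. Define $m_0,m_1>0$ by $m_0-m_1=1/c_\alpha$ and $m_0+m_1=1/c_\beta$.

Let $P_k$ be the interval of length $h=1/(\Lambda^2N)$ that starts at $(k-1)/N$. Let $f_0$ be the indicator function of $P_1\cup\dots\cup P_N$. Apply Lemma 2 with $\delta=\varepsilon^2$ and

$$a_k(v)=\frac1{m_1}\Big(\frac1h\int_{P_k}v\,dt-m_0\Big).$$

Put $\mu=\varepsilon^4/N^2$, and choose $\kappa\in[\Lambda N,2\Lambda N]$ such that $\kappa/\varepsilon$ is the square of an integer. Connect a capacitor, a negative conductance, a series RC branch and the auxiliary network in parallel:

$$i=\mu v'-(g_1+\varepsilon)v+\varepsilon(v-y)+i_L,\qquad y'=\kappa(v-y),\qquad v(0)=y(0)=0.$$

In the state $x=(\sqrt\mu\,v,\sqrt{\varepsilon/\kappa}\,y,z)$, this has the form (2) with rational data of polynomial size. It satisfies $(A_g)$, because

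$$\big(\tfrac12|x|^2\big)'=iv+(g_1+\varepsilon)v^2-\varepsilon(v-y)^2.$$

The terminal cost is $\Phi=\varepsilon^{-2}|G\hat a|^2$.

*Step 3: the cost.* Let $j=i+g_1v=\mu v'+i_L-\varepsilon y$. Then (4) and (6) become

$$M=\max\Big(\frac{j-c_\alpha v}\alpha,\ \frac{c_\beta v-j}\beta\Big),\qquad\gamma I=\gamma X^2+\int_0^1i_Lv\,dt-\varepsilon Q(v),\tag{12}$$

where $X\ge0$ and

$$X^2=\tfrac12\|M\|^2+\frac{\mu}{2\gamma}v(1)^2+\Phi,\qquad Q(v)=\int_0^1yv\,dt=\frac\kappa2\iint e^{-\kappa|t-s|}v(t)v(s)\,ds\,dt.$$

Since $\|y\|\le\|v\|$, the quadratic form $Q$ has norm at most $1$.

Let $\mathcal B$ be the box of all functions $\bar v$ with $f_0/c_\alpha\le\bar v\le f_0/c_\beta$. For these, $a(\bar v)\in[-1,1]^N$. The factor $e^{-\kappa|t-s|}$ lies in $[1-2/\Lambda,1]$ on $P_k\times P_k$. It is at most $e^{-\Lambda|k-l|/2}$ on $P_k\times P_l$. With $q=\kappa h^2N/2\in[\frac12\Lambda^{-3},\Lambda^{-3}]$, it follows that

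$$\Big|Q(\bar v)-\frac qN\sum_k\big(m_0+m_1a_k(\bar v)\big)^2\Big|\le\frac{C_0q}\Lambda\qquad\text{for }\bar v\in\mathcal B.\tag{13}$$

Put $Q_*=q\,(m_0^2+m_1^2\Gamma/N)$. We claim that

$$\big|\gamma V-m_0\Lambda^{-2}+\varepsilon Q_*\big|\le C_0\,\varepsilon q/\Lambda+C\varepsilon^2.\tag{14}$$

*Step 4: the lower estimate in (14).* Consider any process and write $j=\mu v'+f_0+\rho$. By (10), $\|\rho\|\le2\varepsilon(1+\|v\|)$. The first formula in (12) gives

$$c_\beta v-\mu v'\le f_0+\rho+\beta|M|.$$

Integrating backwards from $t=1$, we find

$$v(t)\le e^{-c_\beta(1-t)/\mu}v(1)+\frac1\mu\int_t^1e^{-c_\beta(s-t)/\mu}\big(f_0+\rho+\beta|M|\big)(s)\,ds.$$

The first term has norm at most $C\sqrt\mu\,|v(1)|\le CX$. The integral operator has norm at most $1/c_\beta$. Since $f_0$ has at most $2N$ jumps, its image lies within $C\sqrt{N\mu}$ of $f_0/c_\beta$ in $L^2$. The other branch of $M$ gives the corresponding lower bound for $v$, with $c_\alpha$ in place of $c_\beta$.

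Let $\bar v$ be the pointwise projection of $v$ onto $\mathcal B$. We have shown that $\|v-\bar v\|\le C\big(X+\varepsilon(1+\|v\|)\big)$. As $\|\bar v\|\le C$ and $\varepsilon$ is small,

$$\|v-\bar v\|\le C(X+\varepsilon),\qquad\|v\|\le C(1+X).$$

Next, $|G\hat a|\le\varepsilon X$, and the map $v\mapsto a(v)$ is $C\sqrt N$-Lipschitz. With (10), this gives

$$|Ga(v)|\le C\varepsilon(X+\varepsilon),\qquad|Ga(\bar v)|\le C\sqrt N\,(X+\varepsilon).$$

We also have $\int f_0v\,dt=\Lambda^{-2}\big(m_0+m_1N^{-1}\sum_ka_k(v)\big)$. From (10), (11) and (13) we now obtain

$$\int_0^1i_Lv\,dt\ge m_0\Lambda^{-2}-C\varepsilon(\varepsilon+X+X^2),\qquad Q(v)\le Q_*+C_0q/\Lambda+C(\varepsilon+X+X^2).$$

Insert these bounds into (12). For small $\varepsilon$, the expression $\gamma X^2-C\varepsilon(X+X^2)$ is at least $-C\varepsilon^2$. The lower estimate follows.

*Step 5: the upper estimate in (14).* Choose $a^*=\Pi a^*$ in the cube with $|a^*|^2=\Gamma$. Let $\bar v\in\mathcal B$ equal $m_0+m_1a_k^*$ on $P_k$. Form $v$ from $\bar v$ by inserting linear ramps of length $\mu$ inside both ends of each $P_k$. Then

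$$v(0)=v(1)=0,\qquad\|v-\bar v\|+\|\mu v'\|\le C\sqrt{N\mu}=C\varepsilon^2/\sqrt N.$$

This voltage determines a current $i$. The expression for $M$ in (12) is nonpositive at $(j,v)=(f_0,\bar v)$, so $\|M^+\|\le C\varepsilon$. Further, $|\hat a-a^*|\le C\varepsilon^2$, so $\Phi\le C\varepsilon^2$. Finally,

$$\int_0^1i_Lv\,dt\le m_0\Lambda^{-2}+C\varepsilon^2,\qquad Q(v)\ge Q_*-C_0q/\Lambda-C\varepsilon^2.$$

The second formula in (12) holds for $J$ with $M^+$ in place of $M$. Since $V\le J(i)$, this proves (14).

*Step 6: conclusion.* Suppose that $(D_g)$ is approximable within the factor $1+c\varepsilon$. By (14), $V\le C$, so we can compute $V$ within $Cc\varepsilon$. Then (14) determines

$$\Gamma/N=\tfrac25\,(1+\mathrm{mc}/\nu)$$

within $C_0/(m_1^2\Lambda)+C(\varepsilon_0+c)$. Choose first $\Lambda$, and then $\varepsilon_0\le1$ and $c$, so that this error is less than $\frac25\eta_0$. It follows that P = NP. The theorem holds with $c_*=c\,\varepsilon_0$. ∎

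## 6. A circuit for the label cover problem

An instance of label cover is a graph together with a nonempty set of allowed pairs of labels for each edge. A labelling of the vertices satisfies an edge if it gives that edge an allowed pair.

We use the following theorem of Arora et al. (1998) and Raz (1998). For every $\eta>0$ there is a finite label set $\Sigma$ for which it is NP-hard to distinguish two cases: some labelling satisfies all edges, or no labelling satisfies more than a fraction $\eta$ of them.

**Theorem 5** *Unless P = NP, Problem $(D_g)$ is not approximable within any constant factor for $g\ge g_2$.*

At $g=g_2$ the negative conductance exactly cancels the reverse conductance of the diode. The cost of a large voltage pulse then grows only like the square root of its area, which favours sparse solutions.

*Proof.* It suffices to treat $g=\beta$. Fix $K\ge1$ and $\Sigma$; both are specified at the end. Take an instance with $\nu$ edges. Number the pairs $k=(e,\pi)$, where $e$ is an edge and $\pi$ is allowed on $e$, from $1$ to $N$. Thus $\nu\le N\le|\Sigma|^2\nu$.

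We may assume that $N$ is large. The symbols $O$ and $o$ refer to $N\to\infty$ and may depend on $K$ and $\Sigma$. The constants $C,C_1,C_2$ depend only on $\alpha,\beta$.

*Step 1: the equations.* Let $a\in\mathbb R^N$. For a vertex, a label and an edge $e$ at that vertex, the *marginal* is the sum of $a_{e,\pi}$ over the pairs $\pi$ that give this label to this vertex. Choose a reference edge at each vertex. We impose two kinds of equations:

- $\sum_\pi a_{e,\pi}=1$ for every edge $e$;
- every marginal equals the corresponding marginal of the reference edge.

Write this system as $Ga=d_0$. It has $O(N)$ equations, each with $O(1)$ nonzero coefficients, all equal to $\pm1$.

*Step 2: the circuit.* Put $H=N^3$ and $y=1+(\alpha-\beta)v$. Apply Lemma 2 with $f_0=1$, $\delta=H^{-3}$ and

$$a_k(v)=(\alpha-\beta)\int_{(k-1)/N}^{k/N}y\,dt.$$

Consider the problem

$$i=H^{-2}v'-\beta v+i_L,\qquad y(0)=0,\qquad\Phi=|G\hat a-d_0|^2.$$

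In the state $x=(v/H,z)$, this is an instance of $(D_\beta)$ of polynomial size.

Put $\tau=1/((\alpha-\beta)H^2)$. In the fast time $s=t/\tau$, the state equation becomes

$$\dot y=-\min(y,1)+w,\qquad w=\varphi(u-v)-\varphi(-v)+1-i_L.\tag{15}$$

The horizon consists of $N$ blocks of length $\ell=(\alpha-\beta)HN^2$. The number $H^2a_k$ is the integral of $y\,ds$ over the $k$-th block. Norms continue to refer to the time $t$.

By (15), $|y|\le\|w\|/\tau$. Hence both errors in (10) are at most $C(H^{-3}+\|w\|/H)$. Since the slopes of $\varphi$ are $\alpha$ and $\beta$, we obtain for large $N$

$$\|w\|\le2\alpha\|u\|+CH^{-3},\qquad\beta\|u\|\le2\|w\|+CH^{-3}.\tag{16}$$

*Step 3: a satisfying labelling gives a small cost.* The labelling selects one block $(e,\pi)$ for each edge. In each selected block, let $y$ be a triangle of height $H$ with slopes $\dot y=\pm1$. Put $y=0$ elsewhere. Then $a$ is the indicator vector of the selected blocks, so $Ga=d_0$.

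We have $|w|\le2$ on the triangles and $w=0$ elsewhere. Thus $\|w\|^2\le8\tau H\nu$, and $\Phi=O(N/H^2)=o(1/H)$. By (16),

$$V\le C_1\nu/H.\tag{17}$$

*Step 4: a small cost gives a good labelling.* Suppose that some process has $I\le K\nu/H$. Then $\Phi=o(1)$ and $|\hat a-a|=O(1/H)$. So each equation of $Ga=d_0$ holds up to $o(1)$.

Let $E_k$ be the integral of $\big(\dot y^2+\min(y,1)^2\big)\,ds$ over the $k$-th block. The mixed term in $w^2=(\dot y+\min(y,1))^2$ has a nonnegative integral over the whole horizon, because $y(0)=0$. With (16), this gives

$$\sum_kE_k\le\|w\|^2/\tau\le C_2KH\nu.\tag{18}$$

In particular $E_k<\ell$. Within the $k$-th block, the set $\{y>1\}$ has length at most $E_k$, so it is not the whole block. Consequently

$$y-1\le\int_{\{y>1\}}|\dot y|\,ds\le E_k$$

throughout the block. The integral of $(y-1)^+$ over the block therefore lies in $[0,E_k^2]$. That of $|\min(y,1)|$ is at most $\sqrt{\ell E_k}=O(H^{3/2})$. It follows that, uniformly in $k$,

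$$-o(1)\le a_k\le(E_k/H)^2+o(1).$$

By (18), $\sum_k(a_k^+)^{1/2}\le(C_2K+o(1))\,\nu$. So at least half of the edges satisfy $\sum_\pi(a_{e,\pi}^+)^{1/2}\le3C_2K$. Call these edges good. For a good edge,

$$1-o(1)\le\sum_\pi a_{e,\pi}^+\le3C_2K\,\max_\pi(a_{e,\pi}^+)^{1/2}.$$

Hence some allowed pair has $a_{e,\pi}\ge2\vartheta$, where $2\vartheta=(4C_2K)^{-2}$.

Call a label heavy at a vertex if its marginal on the reference edge is at least $\vartheta$. These marginals are at least $-o(1)$ and sum to $1+o(1)$. So a vertex has at most $2/\vartheta$ heavy labels. On a good edge, both labels of the pair just found are heavy.

Give each vertex an independent, uniformly chosen heavy label, or any label if it has none. The expected fraction of satisfied edges is at least $\vartheta^2/8$.

*Step 5: conclusion.* Given a factor $r$, choose $K>rC_1+2$. Then choose $\eta<\vartheta^2/8$ and the corresponding $\Sigma$. This order is possible because $C_1$ and $C_2$ do not depend on $\Sigma$.

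Satisfiable instances obey (17). By Step 4, the instances of the other kind have $V\ge K\nu/H$. An approximation within the factor $r$ and with additive error $1/H$ distinguishes the two cases. ∎

Theorems 4 and 5 remain true if the terminal cost is replaced by the boundary condition $Dx(1)=d$. The lower estimates for $V$ clearly persist. In the upper estimates, regard the amplitudes of the $N$ trapezoids or triangles as variables. The vector $a(v)$ is a diagonal affine function of them with a polynomially bounded inverse. If $\delta$ in Lemma 2 is taken polynomially smaller, then (10) allows us to correct the amplitudes so that $\hat a$ takes exactly the intended value. The cost changes by at most $\delta$ times a polynomial in $N$, which is negligible.

## 7. Conclusions

For a source that drives a linear network through one diode, the normal minimum principle over both branches guarantees global optimality exactly up to the activity $1/(R_1+R_2)$. This range contains all passive networks of the form (2), although even there an optimal control need not exist.

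For quadratic terminal costs, and assuming P ≠ NP, the same value is the limit for computing the optimal value to arbitrary accuracy in the sense of Section 4. Beyond it no such algorithm exists, whether or not it is based on switching structures. This happens while the free motion of the circuit is still nonexpansive. Approximation within a constant factor ends at $1/\max(R_1,R_2)$. Between the two thresholds, Theorems 3 and 4 determine the order of the best factor as $g\downarrow g_1$. Its exact value remains open.

## References

Alimonti, P. and Kann, V. (2000) Some APX-completeness results for cubic graphs. *Theoretical Computer Science* **237**, 123–134.

Arora, S., Babai, L., Stern, J. and Sweedyk, Z. (1997) The hardness of approximate optima in lattices, codes, and systems of linear equations. *Journal of Computer and System Sciences* **54**, 317–331.

Arora, S., Lund, C., Motwani, R., Sudan, M. and Szegedy, M. (1998) Proof verification and the hardness of approximation problems. *Journal of the ACM* **45**, 501–555.

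Bazille, H., Bournez, O., Gomaa, W. and Pouly, A. (2016) On the complexity of bounded time and precision reachability for piecewise affine systems. arXiv:1601.05353.

Blondel, V.D. and Tsitsiklis, J.N. (1999) Complexity of stability and controllability of elementary hybrid systems. *Automatica* **35**, 479–489.

Bodlaender, H.L., Gritzmann, P., Klee, V. and van Leeuwen, J. (1990) Computational complexity of norm-maximization. *Combinatorica* **10**, 203–225.

Çamlıbel, M.K., Heemels, W.P.M.H. and Schumacher, J.M. (2004) On the controllability of bimodal piecewise linear systems. In: *Hybrid Systems: Computation and Control*, LNCS **2993**. Springer, Berlin.

Clarke, F.H. (1983) *Optimization and Nonsmooth Analysis.* Wiley, New York.

Foster, R.M. (1924) A reactance theorem. *Bell System Technical Journal* **3**, 259–267.

Ge, D., Jiang, X. and Ye, Y. (2011) A note on the complexity of $L_p$ minimization. *Mathematical Programming* **129**, 285–299.

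Grötschel, M., Lovász, L. and Schrijver, A. (1988) *Geometric Algorithms and Combinatorial Optimization.* Springer, Berlin.

Mangasarian, O.L. (1966) Sufficient conditions for the optimal control of nonlinear systems. *SIAM Journal on Control* **4**, 139–152.

Oberle, H.J. and Rosendahl, R. (2008) On singular arcs in nonsmooth optimal control. *Control and Cybernetics* **37**, No. 2.

Raz, R. (1998) A parallel repetition theorem. *SIAM Journal on Computing* **27**, 763–803.

Rosendahl, R. (2008) Sufficient Optimality Conditions for Nonsmooth Optimal Control Problems. Doctoral Thesis, University of Hamburg.

Vieira, A., Brogliato, B. and Prieur, C. (2020) Quadratic optimal control of linear complementarity systems: first-order necessary conditions and numerical analysis. *IEEE Transactions on Automatic Control* **65**, 2743–2750.

Willems, J.C. (1972) Dissipative dynamical systems, Part I: General theory. *Archive for Rational Mechanics and Analysis* **45**, 321–351.
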